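\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\Span}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\K{\mathbb K}
\def\F{\mathbb F}
\def\G{\mathbb G}
\def\E{\mathbb E}
\def\M{\mathbb M}
\def\D{\mathcal D}
\def\phi{\varphi}
\def\epsilon{\varepsilon}

\begin{document}

\title[The minimum time function beyond dimension three]{Lipschitz regularity of the sub-Riemannian\\ minimum time function\\ beyond dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the minimum time function of a system of smooth H\"ormander vector fields on $\R^n$ with an arbitrary nonempty closed target. Let $\Sigma$ be the set of points outside the target near which this function is not Lipschitz continuous. For real-analytic fields, Albano, Basco and Cannarsa proved that $\Sigma$ is empty if $n=2$ and has measure zero if $n=3$. They asked for a Hausdorff estimate and left the case $n>3$ open. We remove the analyticity assumption and show that, for $n=3$, $\Sigma$ has locally finite two-dimensional Hausdorff measure, the dimension being sharp. For every $n\ge4$, we show that $\Sigma$ may have positive Lebesgue measure, even for two polynomial vector fields. Nevertheless, $\Sigma$ is nowhere dense if $n\le5$ and, in every dimension, if the system has rank at most two. In the latter case the minimum time function is locally semiconcave on an open dense subset of the complement of the target.
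\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge2$ and let $f_1,\ldots,f_m$ be vector fields on $\R^n$. Our standing assumption is the following.

\medskip
\noindent{\bf (A)} The fields $f_1,\ldots,f_m$ are of class $C^\infty$ and, together with their iterated Lie brackets, they span $\R^n$ at every point.
\medskip

\noindent No growth or independence condition is imposed. For a measurable control $u$ with values in the closed unit ball of $\R^m$, let $y_{x,u}$ be the solution of
\begin{equation}\label{eq:state}
y'(t)=f(y(t))u(t):=\sum_{i=1}^mu_i(t)f_i(y(t))
\end{equation}
starting from $x$. Given a nonempty closed target $\mathcal K\subset\R^n$, the \textit{minimum time function} is
$$
T(x)=\mathcal T_{\mathcal K}(x)=\inf\{t\ge0\mid y_{x,u}(t)\in\mathcal K\text{ for some }u\}.
$$
It is finite and continuous, and it is a viscosity solution of the eikonal equation $\sum_i(f_i\cdot\nabla T)^2=1$ in $\Omega=\R^n\setminus\mathcal K$. This paper is about the size of
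$$
\Sigma=\sing\supp_{Lip}T=\{x\in\Omega\mid T\text{ is Lipschitz on no neighborhood of }x\},
$$
a relatively closed subset of $\Omega$.

For real-analytic vector fields, Albano, Basco and Cannarsa \cite{ABC} proved that $\Sigma=\emptyset$ if $n=2$, and that $\Sigma$ has measure zero if $n=3$. They posed two problems: to treat the case $n>3$, and to find a better Hausdorff estimate for $\Sigma$. We answer both.

First, under (A) alone, $\Sigma$ is empty if $n=2$ and has locally finite $\mathcal H^2$ measure if $n=3$ (Theorem \ref{t:low}). The dimension cannot be lowered, since for the Martinet system $\Sigma$ may contain an open subset of a plane (Proposition \ref{p:martinet}). Second, the measure zero statement is false for every $n\ge4$. There are two polynomial vector fields such that, for suitable compact targets, $\Sigma$ fills any given bounded open set up to an arbitrarily small measure (Theorem \ref{t:fat}).

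In higher dimension one must therefore look for a different kind of smallness, and this is our main result. If $f_1,\ldots,f_m$ span a space of dimension at most two at each point, in particular if $m=2$, then \emph{for every $n$ and every closed target, $T$ is locally semiconcave on an open dense subset of $\Omega$} (Theorem \ref{t:main}). Thus $\Sigma$ is nowhere dense. We also show that $\Sigma$ is nowhere dense for every system satisfying (A) if $n\le5$ (Theorem \ref{t:five}). We do not know whether this holds for all systems of rank at least three when $n\ge6$.

Much more was known for special targets. If $\Omega$ is bounded with smooth boundary, $T$ is locally semiconcave, and even smooth, off a closed null set \cite{ACS1,ACS2}. See \cite{N} for targets with an interior sphere property. If $\mathcal K$ is a point and the structure is complete, $T$ is smooth on an open dense set by a theorem of Agrachev \cite{Ag}; see also \cite{RT} and \cite[Chapter 11]{ABB}. The measure of the exceptional set is then the subject of the minimizing Sard problem, for which we refer to \cite{BFPR,R}. The absence of singular minimizers gives semiconcavity \cite{CR}, and the absence of minimizers satisfying the Goh condition gives Lipschitz continuity \cite{AL}. Our results for $n\le3$ rest on the latter mechanism.

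The theorem of \cite{Ag} does not pass to a closed target, because $T$ is then an infimum of infinitely many distance functions. Nor does its proof, which applies Sard's theorem to the exponential map. We study instead the equations $F(x,p)=0$ satisfied by all proximal subgradients $p$ of $T$. Each equation controls the second derivatives of $T$ in the direction $F_p$. If these directions, together with the range of the linearized control system, span $\R^n$ at a single subgradient, then $T$ is semiconcave nearby. To find such a subgradient, we use the fact that the equations are stable under Poisson brackets, and we examine at infinity the algebraic variety defined by those which are polynomial in $p$.

Section \ref{s:2} collects notation and standard tools. In Section \ref{s:3} we differentiate the equations satisfied by the subgradients, and in Section \ref{s:4} we deduce a criterion for semiconcavity. Section \ref{s:5} contains the algebraic argument for systems of rank two. In Section \ref{s:6} we associate singular trajectories with the points of $\Sigma$. The results announced above are proved in Section \ref{s:7}.

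\section{Preliminaries}\label{s:2}

We write $[X,Y]=DY\,X-DX\,Y$ and
$$
\Delta(x)=\Span\{f_i(x)\},\qquad \Delta^2(x)=\Span\{f_i(x),[f_i,f_j](x)\}.
$$
The \textit{rank} of the system at $x$ is $\dim\Delta(x)$. For a vector field $Y$ we set $h_Y(x,p)=Y(x)\cdot p$, and we let $h_i=h_{f_i}$ and $H^2=\sum_ih_i^2$. Partial gradients are denoted by $F_x$ and $F_p$. The Poisson bracket $\{F,G\}=F_p\cdot G_x-F_x\cdot G_p$ satisfies $\{h_X,h_Y\}=h_{[X,Y]}$. We denote by $\D$ the vector field on $\R^{2n}$ given by
$$
\D F=\tfrac12\{H^2,F\}=\sum_ih_i\{h_i,F\}.
$$
Thus $\D x=\sum_ih_if_i$ and $\D p=-\sum_ih_i\,Df_i^*p$.

\begin{definition}
A smooth function $\phi$ is a test function for $T$ at $x$ if $T-\phi$ has a local minimum at $x$. Then $\nabla\phi(x)$ is a proximal subgradient of $T$ at $x$. We set
$$
\Gamma=\{(x,p)\in\Omega\times\R^n\mid p\text{ is a proximal subgradient of $T$ at }x\}.
$$
\end{definition}

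We will use the mean value inequality \cite[Section 3.2]{CLSW}: if $[a,b]\subset\Omega$ and $\epsilon>0$, there is $(x,p)\in\Gamma$, with $x$ within distance $\epsilon$ of $[a,b]$, such that
\begin{equation}\label{eq:mvi}
T(b)-T(a)\le p\cdot(b-a)+\epsilon.
\end{equation}

\begin{remark}\label{r:mvi}
By \eqref{eq:mvi}, the projection of $\Gamma$ is dense in $\Omega$. Moreover, $x\in\Sigma$ if and only if there are $(x_k,p_k)\in\Gamma$ with $x_k\to x\in\Omega$ and $|p_k|\to\infty$.
\end{remark}

Since our arguments are local, we fix a ball $B\Subset\Omega$ around the point under consideration. We also fix $\tau>0$ such that all trajectories starting in $\bar B$ remain in a fixed compact subset of $\Omega$ on $[0,\tau]$. A control $u$ on $[0,\tau]$ is called \textit{optimal at} $x\in B$ if $T(y_{x,u}(\tau))=T(x)-\tau$. By reparametrization, every solution of $y'=f(y)v$ with $v\in L^2$ satisfies
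\begin{equation}\label{eq:dpp}
T(y(0))\le T(y(t))+\int_0^t|v|\,ds.
\end{equation}
Hence an optimal control satisfies $|u|=1$ a.e.\ and $T(y_{x,u}(t))=T(x)-t$.

Convergence of the initial points and weak $L^2$ convergence of the controls imply uniform convergence of the trajectories. So optimal controls exist. Furthermore, if $u_k$ is optimal at $x_k\to x\in B$, a subsequence converges weakly to a control which is optimal at $x$. The convergence is strong, because all these controls have the same $L^2$ norm.

Let $E(z,v)$ be the value at time $0$ of the solution of $y'=f(y)v$ with $y(\tau)=z$. This endpoint map is smooth on an open subset of $\R^n\times L^2(0,\tau;\R^m)$; see \cite[Chapter 8]{ABB}. Let $u$ be optimal at $x$, and put $y=y_{x,u}$ and $z=y(\tau)$. From \eqref{eq:dpp} and $|v|\le(1+|v|^2)/2$ we get
\begin{equation}\label{eq:upper}
T(E(z,u+v))\le T(x)+\langle u,v\rangle+\tfrac12\|v\|^2
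\end{equation}
for small $v\in L^2$. We denote by $dE$ and $d^2E$ the derivatives of $E(z,\cdot)$ at $u$. Then $dE(v)=\xi(0)$, where
\begin{equation}\label{eq:lin}
\xi'=A\xi+f(y)v,\quad \xi(\tau)=0,\qquad A=\sum_iu_i\,Df_i(y).
\end{equation}
An \textit{adjoint arc} is a solution of $q'=-A^*q$. For every such arc,
\begin{equation}\label{eq:adj}
q(0)\cdot dE(v)=-\int_0^\tau\sum_iv_i\,h_i(y,q)\,dt.
\end{equation}

The following standard fact is the counterpart of the one used in \cite{RT} for point targets.

\begin{lemma}\label{l:normal}
Let $(x,p)\in\Gamma$ with $x\in B$. Then $H^2(x,p)=1$, and there is exactly one optimal control at $x$. It is given by $u_i(t)=-h_i(y(t),p(t))$, where $(y(\cdot),p(\cdot))$ is the integral curve of $-\D$ issuing from $(x,p)$. Moreover, $p\cdot dE(v)=\langle u,v\rangle$ for all $v$, and
\begin{equation}\label{eq:second}
p\cdot d^2E(v,v)\le\|v\|^2\qquad\forall v\in\ker dE.
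\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be optimal at $x$, and let $\phi$ be a test function at $x$ with gradient $p$. By \eqref{eq:upper}, the function $\phi(E(z,u+v))-\langle u,v\rangle-\frac12\|v\|^2$ has a local maximum at $v=0$. The first and second order conditions give $p\cdot dE=\langle u,\cdot\rangle$ and \eqref{eq:second}. If $p(\cdot)$ is the adjoint arc with $p(0)=p$, then \eqref{eq:adj} yields $u_i=-h_i(y,p(\cdot))$. So $(y,p(\cdot))$ is an integral curve of $-\D$, which determines $u$. Finally, $|u|=1$ gives $H^2(x,p)=1$.
\end{proof}

\section{Proximal subgradients and Poisson brackets}\label{s:3}

\begin{definition}
A relation at $\lambda\in\Gamma$ is a smooth function, defined near $\lambda$ in $\R^{2n}$, which vanishes on a neighborhood of $\lambda$ in $\Gamma$.
\end{definition}

The set $\Gamma$ need not be a manifold. Still, relations can be differentiated along $\Gamma$ by adding linear functions to a test function, a device which goes back to Jensen \cite{J}.

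\begin{lemma}\label{l:jensen}
Let $\phi$ be a test function at $\bar x\in\Omega$ and let $\bar\lambda=(\bar x,\nabla\phi(\bar x))$. There are points $\lambda_k=(x_k,p_k)\in\Gamma$ and symmetric matrices $S_k,R_k$, with $\lambda_k\to\bar\lambda$ and $S_k\to D^2\phi(\bar x)$, having the following properties.
\begin{itemize}
\item[(i)] If $F$ is a relation at $\bar\lambda$ then, for large $k$,
$$
F_p=-R_k(F_x+S_kF_p)\quad\text{at }\lambda_k.
$$
\item[(ii)] For each $k$, as $(\xi,b)\to0$ in $\R^n\times\R^n$,
\begin{multline*}
T(x_k+\xi)\ge T(x_k)+p_k\cdot\xi+\tfrac12S_k\xi\cdot\xi\\
+b\cdot\xi-\tfrac12R_kb\cdot b+o(|\xi|^2+|b|^2).
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}
After subtracting $|x-\bar x|^4$ from $\phi$, we may assume that $\bar x$ is the only minimizer of $g=T-\phi$ on a closed ball $B'\subset\Omega$ centered at $\bar x$. Consider the convex function
$$
g^*(a)=\max_{x\in B'}\,(a\cdot x-g(x)),
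$$
and let $x(a)$ be any maximizer. Then $x(a)\in\partial g^*(a)$, and $x(a)\to\bar x$ as $a\to0$. Hence, for small $a$,
$$
\lambda(a):=\big(x(a),\nabla\phi(x(a))+a\big)\in\Gamma.
$$
By Alexandrov's theorem \cite[Theorem 14.25]{V}, for almost every $a$ there is a symmetric matrix $R$ such that
\begin{align*}
x(a+b)&=x(a)+Rb+o(|b|),\\
g^*(a+b)&=g^*(a)+x(a)\cdot b+\tfrac12Rb\cdot b+o(|b|^2).
\end{align*}
Choose such points $a_k\to0$, with matrices $R_k$, and put $\lambda_k=\lambda(a_k)$ and $S_k=D^2\phi(x_k)$. For large $k$, the function $F(\lambda(a))$ vanishes near $a_k$. Differentiating it at $a_k$, we find $F_x\cdot R_kb+F_p\cdot(S_kR_kb+b)=0$ for all $b$, which is (i). Next,
\begin{align*}
g(x_k+\xi)&\ge(a_k+b)\cdot(x_k+\xi)-g^*(a_k+b)\\
&=g(x_k)+a_k\cdot\xi+b\cdot\xi-\tfrac12R_kb\cdot b+o(|b|^2).
\end{align*}
Adding the Taylor expansion of $\phi$ at $x_k$ gives (ii).
\end{proof}

We deduce a nonsmooth form of the classical compatibility condition for first order equations. It is an analogue of the involutivity theorem of \cite[Section 6.5]{KS}, and no novelty is claimed for it.

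\begin{corollary}\label{c:poisson}
If $F$ and $G$ are relations at $\bar\lambda\in\Gamma$, then $\{F,G\}(\bar\lambda)=0$.
\end{corollary}

\begin{proof}
At $\lambda_k$, set $b_F=F_x+S_kF_p$ and $b_G=G_x+S_kG_p$. By (i) and the symmetry of $S_k$ and $R_k$,
$$
\{F,G\}=F_p\cdot b_G-b_F\cdot G_p=-R_kb_F\cdot b_G+b_F\cdot R_kb_G=0.
$$
Now let $k\to\infty$.
\end{proof}

\section{Regularity of the minimum time function}\label{s:4}

We say that $T$ is \textit{semiconcave near} $x_0$ if $T-\frac M2|x|^2$ is concave on a ball centered at $x_0$, for some $M$. This implies $x_0\notin\Sigma$. In this section we give a criterion for semiconcavity which is valid in any rank. The first step shows that it is enough to control the test functions whose gradient is close to one given subgradient.

\begin{lemma}\label{l:barrier}
Let $(x_0,p_0)\in\Gamma$. Suppose that there are $\delta,C>0$ such that $D^2\phi(x)\le CI$ whenever $\phi$ is a test function at a point $x$ with $|x-x_0|<\delta$ and $|\nabla\phi(x)-p_0|<\delta$. Then $T$ is semiconcave near $x_0$.
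\end{lemma}

\begin{proof}
Assume $x_0=0$. For large $c$, the function $g=T-T(0)-p_0\cdot x+c|x|^2$ is nonnegative near $0$. It satisfies the hypothesis with $p_0=0$ and with new constants, which we still call $\delta$ and $C$. Fix $M>C$, and then $r>0$ such that $2r<\delta$, $Mr<\delta$ and $g\ge0$ on $B_{2r}(0)$.

Given $y\in B_{r/2}(0)$, set $\psi(x)=\frac M2(r-|x-y|)^2$ on $\bar B_r(y)$. The function $g-\psi$ is nonnegative on $\partial B_r(y)$ and negative at $0$, so its minimum is attained in $B_r(y)$. At every point of $B_r(y)\setminus\{y\}$, the function $\psi$ is smooth, $|\nabla\psi|<\delta$, and the radial second derivative of $\psi$ equals $M>C$. The minimum must therefore be attained at $y$. Hence
$$
g(y)-g(x)\le\psi(y)-\psi(x)\le Mr|x-y|\qquad\forall x,y\in B_{r/2}(0).
$$
Consequently every test function for $g$ at a point of $B_{r/2}(0)$ has gradient of norm less than $\delta$ at that point, and so its Hessian there is at most $CI$.

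Suppose that $\tilde g=g-\frac M2|x|^2$ is not concave on $B_{r/2}(0)$. Then there are a segment in this ball and an affine function $\ell$ such that $\tilde g-\ell$ vanishes at the endpoints and is negative somewhere between them. Let $\rho$ be the distance from the line containing the segment. For large $L$, the minimum of $\tilde g-\ell+L\rho^2$ on a thin closed cylinder having the segment as its axis is attained at an interior point. At that point $\frac M2|x|^2+\ell-L\rho^2$ is a test function for $g$, and its second derivative along the axis is $M>C$. This is a contradiction.
\end{proof}

\begin{theorem}\label{t:criterion}
Assume {\bf (A)} and let $\lambda_0=(x_0,p_0)\in\Gamma$. Suppose that $\R^n$ is spanned by the following vectors:
\begin{itemize}
\item[(a)] $F_p(\lambda_0)$, where $F$ is a relation at $\lambda_0$;
\item[(b)] $(\D^jh_Y)_p(\lambda_0)$, where $j\ge0$ and $Y$ is a combination of $f_1,\ldots,f_m$ with coefficients which are smooth near $x_0$.
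\end{itemize}
Then $T$ is semiconcave near $x_0$.
\end{theorem}

\begin{proof}
For $\lambda\in\Gamma$ near $\lambda_0$, let $dE_\lambda$ and $d^2E_\lambda$ be the derivatives of the endpoint map along the optimal trajectory of Lemma \ref{l:normal}. By that lemma, they depend continuously on $\lambda$.

We first check that the vectors (b) lie in the range of $dE_{\lambda_0}$. Let $q_0$ be orthogonal to this range, and let $(y,p(\cdot))$ be the integral curve of $-\D$ issuing from $\lambda_0$. By \eqref{eq:adj}, the adjoint arc with $q(0)=q_0$ satisfies $h_i(y,q)\equiv0$ for all $i$. So, for every $s\in\R$, the curve $(y,p(\cdot)+sq)$ is again an integral curve of $-\D$, and the values of $h_Y$ along it do not depend on $s$. Differentiating $j$ times at $t=0$, we see that $\D^jh_Y(x_0,p_0+sq_0)$ does not depend on $s$. Thus $q_0$ is orthogonal to the vectors (b), as required.

It follows that $\R^n$ has a basis made of vectors $F_p(\lambda_0)$ and $dE_{\lambda_0}(v)$. The same relations and controls give a basis at nearby points of $\Gamma$. Taking linear combinations with constant coefficients, we find an open neighborhood $O$ of $\lambda_0$ and a constant $C$ with the following property. For all $\lambda\in\Gamma\cap O$ and $\zeta\in\R^n$ one can write
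\begin{equation}\label{eq:dec}
\zeta=F_p(\lambda)+dE_\lambda(v),\qquad|\nabla F(\lambda)|+\|v\|\le C|\zeta|,
\end{equation}
where $F$ vanishes on $\Gamma\cap O$. We may also assume that $\lambda$, $dE_\lambda$ and $d^2E_\lambda$ are bounded on $\Gamma\cap O$.

Let $\phi$ be a test function at $\bar x$ with $\bar\lambda=(\bar x,\nabla\phi(\bar x))\in O$. Fix $\zeta\in\R^n$, and choose $F$ and $v$ as in \eqref{eq:dec} for $\lambda=\bar\lambda$. Take $\lambda_k,S_k,R_k$ from Lemma \ref{l:jensen}. Let $u_k$ be the optimal control at $x_k$, let $z_k$ be the final point of its trajectory, and put $e_k=dE_{\lambda_k}(v)$. We apply Lemma \ref{l:jensen}(ii) with $sb$ in place of $b$ and with
$$
\xi=E(z_k,u_k+sv)-x_k=se_k+\tfrac{s^2}2d^2E_{\lambda_k}(v,v)+o(s^2),
$$
and we compare the result with \eqref{eq:upper}. The terms of order $s$ cancel by Lemma \ref{l:normal}. Those of order $s^2$ give, for every $b\in\R^n$,
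$$
S_ke_k\cdot e_k+2b\cdot e_k-R_kb\cdot b\le\|v\|^2-p_k\cdot d^2E_{\lambda_k}(v,v).
$$
Choose $b=F_x+S_kF_p$, evaluated at $\lambda_k$. For large $k$ we have $R_kb=-F_p$ by Lemma \ref{l:jensen}(i), and the inequality becomes
$$
S_k(e_k+F_p)\cdot(e_k+F_p)+F_x\cdot(2e_k+F_p)\le\|v\|^2-p_k\cdot d^2E_{\lambda_k}(v,v).
$$
Letting $k\to\infty$ and using \eqref{eq:dec}, we obtain $D^2\phi(\bar x)\zeta\cdot\zeta\le C'|\zeta|^2$, with $C'$ independent of $\phi$, $\bar x$ and $\zeta$. Lemma \ref{l:barrier} concludes the proof.
\end{proof}

\section{Polynomial relations in rank two}\label{s:5}

This section is purely algebraic. It provides the tool for verifying the hypothesis of Theorem \ref{t:criterion}.

Let $\K$ be a field of characteristic zero with commuting derivations $\partial_1,\ldots,\partial_n$ and with elements $x_1,\ldots,x_n$ such that $\partial_ix_j=\delta_{ij}$. We regard the elements of $\K^n$ as vector fields. The formulas of Section \ref{s:2} define Lie brackets on $\K^n$ and Poisson brackets on $\K[p]=\K[p_1,\ldots,p_n]$, where $F_x$ is obtained by differentiating the coefficients of $F$. An ideal $\mathfrak p\subset\K[p]$ is called \textit{involutive} if $\{\mathfrak p,\mathfrak p\}\subset\mathfrak p$.

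Given fields $\K\subset\E\subset\M$, we call a derivation $\delta:\E\to\M$ \textit{admissible} if
$$
\delta c=\sum_j(\partial_jc)\,\delta x_j\qquad\forall c\in\K.
$$
Derivations extend uniquely to algebraic extensions \cite[Chapter VIII, \S5]{L}. So an admissible derivation is determined by its values on $x_1,\ldots,x_n$ and on a transcendence basis of $\E$ over $\K$, and these values can be prescribed freely.

\begin{lemma}\label{l:rank}
Let $\pi\in\M^n$, let $k$ be the transcendence degree of $\K(\pi)$ over $\K$, and let $\mathfrak p=\{F\in\K[p]\mid F(\pi)=0\}$. On the $\M$-vector space of admissible derivations $\K(\pi)\to\M$, consider the form
$$
\sigma_\pi(\delta,\delta')=\delta\pi\cdot\delta'x-\delta'\pi\cdot\delta x.
$$
Then $\sigma_\pi$ has rank at least $2k$, with equality if and only if $\mathfrak p$ is involutive.
\end{lemma}

\begin{proof}
The space has dimension $n+k$. By the extension criterion for derivations \cite[Chapter VIII, Theorem 5.1]{L}, the map $\delta\mapsto(\delta x,\delta\pi)$ identifies it with
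$$
W=\{(\xi,\eta)\in\M^{2n}\mid F_x(\pi)\cdot\xi+F_p(\pi)\cdot\eta=0\ \ \forall F\in\mathfrak p\}.
$$
Under this identification $\sigma_\pi$ is the restriction of the standard symplectic form. The symplectic orthogonal $W^\sigma$ has dimension $n-k$ and is spanned by the vectors $(F_p(\pi),-F_x(\pi))$ with $F\in\mathfrak p$. So the rank is $n+k-\dim(W\cap W^\sigma)\ge2k$. Equality means that $W^\sigma\subset W$, that is, $\{F,G\}(\pi)=0$ for all $F,G\in\mathfrak p$.
\end{proof}

For the rest of this section, let $g_1,g_2\in\K^n$ be vector fields which, together with their iterated brackets, span $\K^n$. We put $H^2=h_{g_1}^2+h_{g_2}^2$ and $\D=\frac12\{H^2,\cdot\}$.

\begin{proposition}\label{p:algebra}
Let $\mathfrak p\subset\K[p]$ be an involutive prime ideal containing $H^2-1$. Let $\F=\K(\pi)$ be the fraction field of $\K[p]/\mathfrak p$, where $\pi$ is the class of $p$. Then the vectors
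$$
F_p(\pi)\quad(F\in\mathfrak p),\qquad(\D^jh_{g_i})_p(\pi)\quad(j\ge0,\ i=1,2)
$$
span $\F^n$.
\end{proposition}

\begin{proof}
Since $\D=\frac12\{H^2-1,\cdot\}$ preserves $\mathfrak p$, it induces an admissible derivation of $\F$. With $\theta_i=g_i\cdot\pi$, we have
\begin{equation}\label{eq:D}
\theta_1^2+\theta_2^2=1,\qquad\D x=\sum_i\theta_ig_i,\qquad\D\pi=-\sum_i\theta_i\,Dg_i^*\pi.
\end{equation}
Let $\G\subset\F$ be the field generated over $\K$ by all the elements $\D^j\theta_i$. It is stable under $\D$. A vector of $\F^n$ orthogonal to all the vectors in the statement defines a derivation of $\F$ which vanishes on $\G$. Hence it suffices to show that $\F$ is algebraic over $\G$.

Suppose instead that $\F$ has transcendence degree $r\ge1$ over $\G$. Let $b=(b_1,\ldots,b_l)$ be a transcendence basis of $\G$ over $\K$. Then $\F$ has transcendence degree $k=l+r$ over $\K$.

\smallskip
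\textit{Step 1: expansion at infinity.} We apply Noether normalization over $\G$, by linear substitutions. After an invertible linear change with rational coefficients, the components of $\pi$ become elements $\xi_1,\ldots,\xi_n$ with the following properties. The first $r$ of them are algebraically independent over $\G$. For each $j>r$, the elements $\xi_1,\ldots,\xi_j$ satisfy a polynomial equation over $\G$, of some total degree $d_j\ge1$, in which $\xi_j^{d_j}$ has coefficient $1$.

Put $t=\xi_1$ and $w=(\xi_2/t,\ldots,\xi_r/t)$, and let $\mathbb L$ be an algebraic closure of $\G(w)$. Let $\M$ be the field of formal Puiseux series in $1/t$ with coefficients in $\mathbb L$. It is algebraically closed, so we can embed $\F$ in $\M$ over $\G(w,t)$. By the degree of a series we mean the largest exponent of $t$ occurring in it.

Every $\xi_j$ has degree at most $1$. Otherwise, for the first $j$ violating this bound, $\xi_j^{d_j}$ would have larger degree than every other term of its equation. Hence
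$$
\pi=\bar\pi+\text{terms of degree less than }1,\qquad\bar\pi\in t\,\mathbb L^n.
$$
The linear forms which define $\xi_1,\ldots,\xi_r$ take the same values $t,tw$ at $\bar\pi$ as at $\pi$. Also, $g_i\cdot\pi=\theta_i$ belongs to $\mathbb L$, so it has no term of degree $1$. Thus
\begin{equation}\label{eq:bar}
\bar\pi\ne0,\qquad \K(w,t)\subset\K(\bar\pi),\qquad g_1\cdot\bar\pi=g_2\cdot\bar\pi=0.
\end{equation}

\smallskip
\textit{Step 2: the equation of the leading term.} On the purely transcendental extension $\K(b,w,t)$, consider the $n+k$ derivations
$$
\partial_j\ \ (\text{acting on the coefficients}),\qquad\partial/\partial b_j,\qquad\partial/\partial w_j,\qquad t\,\partial/\partial t.
$$
All but the last extend to $\mathbb L$, and then coefficientwise to $\M$. The last acts on $\M$ term by term. We obtain admissible derivations $\delta_1,\ldots,\delta_{n+k}$ of $\M$ which act termwise and preserve each $\mathbb L\,t^\nu$. Let $\E$ be the algebraic closure of $\K(b,w,t)$ in $\M$. It contains $\F$ and $\K(\bar\pi)$. The $\delta_\alpha$ restrict to a basis of the admissible derivations of $\E$. The same is then true for every field between $\K$ and $\E$ over which $\E$ is algebraic, and in particular for $\F$.

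On $\F$ we can therefore write $\D=\sum_\alpha c_\alpha\delta_\alpha$, where the coefficients are $\D x_j$, $\D b_j$, $\D w_j$ and $\D t/t$. Those of the first two kinds belong to $\G$. The others have degree at most $0$, because $\D\pi$ has degree at most $1$ by \eqref{eq:D}. Let $\bar c_\alpha$ be the term of degree $0$ of $c_\alpha$, and define the derivation $\bar\D=\sum_\alpha\bar c_\alpha\delta_\alpha$ of $\M$. The derivations with respect to $w$ and $t$ vanish on $\G$, so $\bar\D=\D$ on $\G$. The terms of degree $1$ in \eqref{eq:D} give
\begin{equation}\label{eq:barD}
\bar\D\bar\pi=-\sum_i\theta_i\,Dg_i^*\bar\pi.
\end{equation}
Consequently,
\begin{equation}\label{eq:barY}
\bar\D(Y\cdot\bar\pi)=\sum_i\theta_i\,[g_i,Y]\cdot\bar\pi\qquad\forall Y\in\K^n.
\end{equation}

\smallskip
\textit{Step 3: $\E$ is algebraic over $\K(\bar\pi)$.} This is the only step in which the rank matters. It is an algebraic form of the familiar fact that, in rank two, an abnormal covector determines the direction of its trajectory (cf.\ \cite{LS}).

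Consider a shortest bracket $[g_{i_1},[g_{i_2},\ldots]]$ which is not orthogonal to $\bar\pi$. By \eqref{eq:bar} it exists and has length at least two. This gives $Y\in\K^n$ such that $Y\cdot\bar\pi=0$, while the elements $a_i=[g_i,Y]\cdot\bar\pi$ are not both zero. By \eqref{eq:barY}, $a_1\theta_1+a_2\theta_2=0$. Hence $(\theta_1,\theta_2)=c\,(-a_2,a_1)$ for some $c\in\M$, and $c^2(a_1^2+a_2^2)=1$. So $\theta_1$ and $\theta_2$ belong to the algebraic closure $\E'$ of $\K(\bar\pi)$ in $\M$.

By \eqref{eq:D} and \eqref{eq:barD}, $\bar\D$ then maps $\K(\bar\pi)$ into $\E'$, and therefore it maps $\E'$ into itself. It follows that $\E'$ contains all the elements $\bar\D^j\theta_i=\D^j\theta_i$, hence $\G$. By \eqref{eq:bar} it also contains $w$ and $t$. Thus $\E'=\E$. In particular, $\K(\bar\pi)$ has transcendence degree $k$ over $\K$, and the $\delta_\alpha$ give a basis of its admissible derivations.

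\smallskip
\textit{Step 4: conclusion.} Since $\mathfrak p$ is involutive, the matrix $(\sigma_\pi(\delta_\alpha,\delta_\beta))$ has rank $2k$ by Lemma \ref{l:rank}. Its entries have degree at most $1$. As $\delta_\alpha x_j\in\{0,1\}$, their terms of degree $1$ form the matrix $(\sigma_{\bar\pi}(\delta_\alpha,\delta_\beta))$. Taking the terms of degree $2k+1$ in the minors of order $2k+1$, we see that $\sigma_{\bar\pi}$ has rank at most $2k$.

By Step 3 and Lemma \ref{l:rank}, the ideal of polynomials vanishing at $\bar\pi$ is involutive. It contains $h_{g_1}$ and $h_{g_2}$, and hence $h_Y$ for every iterated bracket $Y$. This forces $\bar\pi=0$, contradicting \eqref{eq:bar}.
\end{proof}

\section{Singular time-optimal trajectories}\label{s:6}

We return to system \eqref{eq:state} and show that unbounded subgradients produce singular trajectories satisfying the Goh condition. The underlying second order argument is due to Agrachev and Sarychev \cite{AS}. It is applied to Lipschitz regularity for point targets in \cite{AL,R}. We include the proof of the local version that we need.

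\begin{proposition}\label{p:goh}
Assume {\bf (A)}. Let $(x_k,p_k)\in\Gamma$ satisfy $x_k\to x\in B$, $|p_k|\to\infty$ and $p_k/|p_k|\to q_0$. Then there is a control $u$, optimal at $x$, such that the adjoint arc with $q(0)=q_0$ satisfies
$$
q(t)\perp\Delta^2(y_{x,u}(t))\qquad\forall t\in[0,\tau].
$$
In particular,
\begin{equation}\label{eq:incl}
\Sigma\subset\mathcal M:=\{x\in\R^n\mid\Delta^2(x)\ne\R^n\}.
\end{equation}
\end{proposition}

\begin{proof}
Along a subsequence, the optimal controls $u_k$ at $x_k$ converge strongly to a control $u$ which is optimal at $x$. Set $y=y_{x,u}$. The derivatives $dE_k$ and $d^2E_k$ of the corresponding endpoint maps converge to $dE$ and $d^2E$. Dividing $p_k\cdot dE_k=\langle u_k,\cdot\rangle$ by $|p_k|$, we get $q_0\cdot dE=0$. So $q(t)\perp\Delta(y(t))$ by \eqref{eq:adj}.

The form $Q(v)=q_0\cdot d^2E(v,v)$ is not positive definite on any subspace of dimension $n+1$. Indeed, such a subspace contains unit vectors $v_k\in\ker dE_k$, and \eqref{eq:second} gives $Q(v)\le0$ for every limit point $v$ of $(v_k)$.

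Differentiating the state equation twice, we find, with $\xi$ as in \eqref{eq:lin},
\begin{equation}\label{eq:Q}
-Q(v)=\int_0^\tau q\cdot\sum_l\big(u_l\,D^2f_l(y)(\xi,\xi)+2v_l\,Df_l(y)\xi\big)\,dt.
\end{equation}
Let $e_1,\ldots,e_m$ be the standard basis of $\R^m$. Fix $i\ne j$, $\epsilon=\pm1$ and $\chi\in C_c^\infty(]0,\tau[)$. Take $v=w'$, where
$$
w(t)=N^{-1/2}\chi(t)\big(\cos(Nt)\,e_i+\epsilon\sin(Nt)\,e_j\big).
$$
The function $\rho=\xi-f(y)w$ vanishes at $\tau$ and satisfies
$$
\rho'=A\rho+\big(Af(y)-(f(y))'\big)w.
$$
So $\xi$, $\rho$ and $\rho'$ are $O(N^{-1/2})$ in $L^\infty$. The terms of \eqref{eq:Q} containing $D^2f_l$ are therefore $O(1/N)$. After an integration by parts, so is $\int w_l'\,q\cdot Df_l(y)\rho\,dt$. Moreover, as $N\to\infty$, the products $2w_j'w_i$ and $-2w_i'w_j$ tend weakly to $\epsilon\chi^2$, while $w_i'w_i$ and $w_j'w_j$ tend weakly to $0$. Hence
$$
Q(v)\longrightarrow-\epsilon\int_0^\tau\chi^2\,q\cdot[f_i,f_j](y)\,dt.
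$$
Suppose that $q\cdot[f_i,f_j](y)$ has no zeros on some interval. Let $\chi$ range over an $(n+1)$-dimensional space of functions supported there. For a suitable $\epsilon$ and large $N$, the form $Q$ is positive definite on the corresponding space of controls, which is impossible. This proves the first assertion, and \eqref{eq:incl} follows from Remark \ref{r:mvi}.
\end{proof}

\section{Applications}\label{s:7}

\subsection{Smooth systems in dimension two and three}

\begin{theorem}\label{t:low}
Assume {\bf (A)} and let $\mathcal K$ be a nonempty closed set.
\begin{itemize}
\item[(i)] If $n=2$, then $\Sigma=\emptyset$.
\item[(ii)] If $n=3$, then the closed set $\mathcal M$ in \eqref{eq:incl}, which contains $\Sigma$ and does not depend on $\mathcal K$, is locally covered by finitely many smooth surfaces and has locally finite $\mathcal H^2$ measure.
\end{itemize}
\end{theorem}

\begin{proof}
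(i) Let $x\in\Sigma$, and let $y$ and $q$ be given by Proposition \ref{p:goh}. The curve $y$ is injective, so one of the fields, say $f_1$, does not vanish along $y$ on some interval of times. Since $q\ne0$, all the vectors $f_i(y(t))$ are multiples of $f_1(y(t))$ on this interval. Thus $y$ covers a nondegenerate arc of an integral curve of $f_1$, and all the $f_i$ are tangent to this arc. Their brackets are then tangent to it as well, contradicting (A).

(ii) Fix $x_0\in\R^3$, and work over the fraction field of the ring of formal power series at $x_0$. Let $V_1$ be the span of the Taylor series of the $f_i$, and $V_2$ the span of those of the $f_i$ and the $[f_i,f_j]$. If $V_1=V_2$, then $V_1$ contains all iterated brackets, so it has dimension $3$ by (A). Since $\dim V_1\le1$ would imply $V_1=V_2$, we have $\dim V_1\ge2$, and in all cases $\dim V_2=3$. Hence the determinant $G$ of some three of the fields $f_i,[f_i,f_j]$ has finite order $k$ at $x_0$. Clearly $\mathcal M\subset\{G=0\}$, and we may assume $k\ge1$.

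The rest is a standard estimate for zero sets (cf.\ \cite{Ba}). Choose a basis $e_1,e_2,e_3$ of vectors at which the leading Taylor term of $G$ does not vanish. On a small ball $V$ centered at $x_0$, the derivatives $\partial_{e_i}^kG$ have no zeros. So $Z=V\cap\{G=0\}$ is covered by the $k$ smooth surfaces
$$
\{\partial_{e_1}^jG=0,\ \partial_{e_1}^{j+1}G\ne0\},\qquad0\le j<k.
$$
By Rolle's theorem, each line parallel to some $e_i$ meets $Z$ in at most $k$ points. Let $\Pi_i$ be the orthogonal projection onto $e_i^\perp$. On every plane, the sum of the Jacobians of $\Pi_1,\Pi_2,\Pi_3$ is at least a fixed constant $c>0$. The area formula gives $c\,\mathcal H^2(Z)\le k\sum_i\mathcal H^2(\Pi_iV)<\infty$.
\end{proof}

Our two examples rely on an elementary estimate. It expresses the well-known rigidity of the abnormal lines of the Martinet and Engel structures; see \cite{LS,MM} for related estimates.

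\begin{lemma}\label{l:rigid}
Let $a'=u_1$ and $s'=u_2$ on $[0,\theta]$, with $|u|\le1$. Set $\eta=\theta-(s(\theta)-s(0))$. Then $\eta\ge0$ and
$$
\max_{[0,\theta]}|a-a(\theta)|^2\le2\theta\eta,\qquad\int_0^\theta(a-a(\theta))^2u_2\,dt\ge-2\theta\eta^2.
$$
\end{lemma}

\begin{proof}
We have $\eta=\int_0^\theta(1-u_2)\,dt$ and $u_1^2\le2(1-u_2)$, so the first bound follows from the Cauchy--Schwarz inequality. The second follows from the first and from $u_2\ge-(1-u_2)$.
\end{proof}

\begin{proposition}\label{p:martinet}
In $\R^3$, with coordinates $(a,s,z)$, let $f_1=\partial_a$ and $f_2=\partial_s+a^2\partial_z$. There is a closed target for which $\Sigma\supset\{a=0,\ 1<s<2\}$.
\end{proposition}

\begin{proof}
Let $(r_k)_{k\ge1}$ enumerate the rationals, and set
$$
\psi(z)=\frac14\sum_{k\ge1}2^{-k}\min\{1,(z-r_k)_+^{1/2}\}.
$$
This function is nondecreasing, takes values in $[0,1/4]$, and is Lipschitz on no interval. It satisfies $|\psi(z)-\psi(\tilde z)|\le\frac14|z-\tilde z|^{1/2}$. Take $\mathcal K=\{(0,\psi(z),z)\mid z\in\R\}$. It suffices to prove that
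$$
T(0,s,z)=s-\psi(z)\qquad\text{for }1<s<2.
$$
Following $-f_2$ gives the inequality $\le$. Since trajectories can be reversed, strict inequality would give a trajectory from some point $(0,\psi(\tilde z),\tilde z)$ to $(0,s,z)$ of duration $\theta<s-\psi(z)<2$. Then $0\le\eta<\psi(\tilde z)-\psi(z)$, so $\tilde z>z$. Lemma \ref{l:rigid} yields
$$
\tilde z-z=-\int_0^\theta a^2u_2\,dt\le4\eta^2<\frac{\tilde z-z}4,
$$
a contradiction.
\end{proof}

\subsection{Singular sets of positive measure in dimension at least four}

Let $n\ge4$. On $\R^n$, with coordinates $(a,s,z_1,\ldots,z_{n-2})$, consider
\begin{equation}\label{eq:engel}
f_1=\partial_a,\qquad f_2=\partial_s+\sum_{j=1}^{n-2}a^j\partial_{z_j}.
\end{equation}
Bracketing $f_2$ repeatedly with $f_1$ shows that (A) holds. For $n=4$ this is the Engel group. For $P=(a,z)\in\R^{n-1}$, put
$$
\Phi(s,P)=(a,\,s,\,z_1+sa,\,\ldots,\,z_{n-2}+sa^{n-2}).
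$$
The map $\Phi$ is a volume preserving diffeomorphism of $\R^n$, and the curves $\Phi(\cdot,P)$ are the integral curves of $f_2$.

\begin{theorem}\label{t:fat}
Let $n\ge4$ and consider system \eqref{eq:engel}. For every nonempty compact nowhere dense set $C_0\subset\R^{n-1}$, there is a compact target such that
$$
\Sigma\supset\Phi(\,]0,+\infty[\,\times C_0).
$$
Consequently, for every bounded open set $V\subset\R^n$ and every $\epsilon>0$, there is a compact target such that $V\setminus\Sigma$ has Lebesgue measure less than $\epsilon$.
\end{theorem}

\begin{proof}
For $k\ge1$, choose a finite set $C_k$, disjoint from $C_0$, at Hausdorff distance less than $1/k$ from $C_0$. The set $C=\bigcup_{k\ge0}C_k$ is compact, and its isolated points are dense in it. Take $\mathcal K=\Phi(\{0\}\times C)$. Since $|s'|\le1$ along trajectories, $T(\Phi(s,P))=s$ for all $P\in C$ and $s>0$. As $\Sigma$ is closed in $\Omega$, it suffices to show that $\Phi(s,P_0)\in\Sigma$ whenever $s>0$ and $P_0=(a_0,z^0)$ is isolated in $C$.

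Suppose that $T$ is Lipschitz near $\Phi(s,P_0)$. Let $P_\delta=(a_0,z^\delta)$ be obtained from $P_0$ by subtracting $\delta>0$ from the coordinate $z_2$. For small $\delta$, there is a trajectory from some point $\Phi(0,\tilde P)$, with $\tilde P=(\tilde a,\tilde z)\in C$, to $\Phi(s,P_\delta)$, whose duration is $\theta=s+\eta$ with $\eta=O(\delta)$. Since $\int_0^\theta u_2\,dt=s$, we have
\begin{equation}\label{eq:z}
z_j^\delta-\tilde z_j=\int_0^\theta(a^j-a_0^j)u_2\,dt,\qquad j=1,\ldots,n-2.
\end{equation}
By Lemma \ref{l:rigid}, $|\tilde P-P_0|=O(\sqrt\delta)$. As $P_0$ is isolated, $\tilde P=P_0$ for small $\delta$. Now subtract $2a_0$ times equation \eqref{eq:z} for $j=1$ from the equation for $j=2$. Using Lemma \ref{l:rigid} again, we get
$$
-\delta=\int_0^\theta(a-a_0)^2u_2\,dt\ge-2\theta\eta^2.
$$
This is impossible for small $\delta$, because $\eta=O(\delta)$.

For the last assertion, note that the system is invariant under translations in $s$. So we may assume that $V\subset\Phi(]0,R[\times Q)$ for some $R>0$ and some closed cube $Q$. It remains to choose a compact nowhere dense set $C_0\subset Q$ such that $Q\setminus C_0$ has measure less than $\epsilon/R$.
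\end{proof}

\begin{remark}
Positive measure also occurs for targets which are closures of bounded connected open sets. Indeed, in the example above, the set $\{T\le r\}$ is of this kind as soon as $r$ exceeds the Carnot--Carath\'eodory diameter of $\mathcal K$. Its minimum time function is $(T-r)_+$, whose singular set contains $\Phi(]r,+\infty[\times C_0)$.
\end{remark}

\subsection{Regularity on an open dense set}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $n\ge2$, assume {\bf (A)}, and let $\mathcal K\subset\R^n$ be a nonempty closed set. Let $U\subset\R^n\setminus\mathcal K$ be an open set on which $\dim\Delta\le2$. Then $\mathcal T_{\mathcal K}$ is locally semiconcave, hence locally Lipschitz continuous, on an open dense subset of $U$.
\end{theorem}

\begin{proof}
The hypothesis passes to open subsets. So it suffices to find, when $U\ne\emptyset$, one point of $U$ near which $T$ is semiconcave, and we may shrink $U$ freely.

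By (A), the rank cannot be identically $0$ or $1$ on an open set. So we may assume that it equals $2$ on $U$, and that the range of $f(x)^*$ has a smooth orthonormal frame $e_1(x),e_2(x)$ on $U$. The fields $g_i=fe_i$ span $\Delta$, and $H^2=h_{g_1}^2+h_{g_2}^2$. Shrinking $U$ again, we may assume that $n$ fixed fields among $g_1,g_2$ and their iterated brackets are independent at every point of $U$.

We first construct a field of coefficients. By Zorn's lemma, there is a maximal family $\mathfrak U$ of nonempty open subsets of $U$ which is closed under finite intersections. By maximality, an open subset of $U$ which meets every member of $\mathfrak U$ belongs to $\mathfrak U$. Let $\K$ be the ring of smooth real functions defined on members of $\mathfrak U$, where two functions are identified if they agree on some member. If $c$ is not zero in $\K$, the open set $\{c\ne0\}$ meets every member of $\mathfrak U$, so $c$ is invertible. Thus $\K$ is a field. With the usual partial derivatives, $\K$ and $g_1,g_2$ satisfy the assumptions of Section \ref{s:5}.

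Let $I\subset\K[p]$ consist of the polynomials which vanish on $\Gamma\cap(V\times\R^n)$ for some $V\in\mathfrak U$. This is a radical ideal. It is proper by Remark \ref{r:mvi}, and it contains $H^2-1$ by Lemma \ref{l:normal}. Since $\K[p]$ is Noetherian, $I$ is the intersection of its finitely many minimal primes. Let $\mathfrak p$ be one of them. Choose $G\notin\mathfrak p$ lying in all the others, with $G=1$ if there are no others. Then
\begin{equation}\label{eq:prime}
F\in\mathfrak p\iff FG\in I.
\end{equation}

The ideal $\mathfrak p$ is involutive. Indeed, let $F,\tilde F\in\mathfrak p$. By \eqref{eq:prime}, for some $V\in\mathfrak U$, both are relations at every point of $\Gamma\cap(V\times\R^n)$ where $G\ne0$. Corollary \ref{c:poisson} gives $\{F,\tilde F\}G\in I$, that is, $\{F,\tilde F\}\in\mathfrak p$.

By Proposition \ref{p:algebra}, there are polynomials $F^1,\ldots,F^n$, each of which either belongs to $\mathfrak p$ or has the form $\D^jh_{g_i}$, such that
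$$
J=\det(F^1_p,\ldots,F^n_p)\notin\mathfrak p.
$$
Choose $V\in\mathfrak U$ on which the coefficients of $G,F^1,\ldots,F^n$ are defined, and such that $F^\alpha G$ vanishes on $\Gamma\cap(V\times\R^n)$ whenever $F^\alpha\in\mathfrak p$. Since $JG\notin I$, there is a point $\lambda_0=(x_0,p_0)\in\Gamma$ with $x_0\in V$ and $J(\lambda_0)G(\lambda_0)\ne0$. The $F^\alpha$ which belong to $\mathfrak p$ are relations at $\lambda_0$, and the vectors $F^1_p(\lambda_0),\ldots,F^n_p(\lambda_0)$ span $\R^n$. By Theorem \ref{t:criterion}, $T$ is semiconcave near $x_0$.
\end{proof}

\begin{remark}
By Theorem \ref{t:fat}, for $n\ge4$ the open dense set in Theorem \ref{t:main} may occupy an arbitrarily small part of the measure of a given ball, even for polynomial vector fields.
\end{remark}

To reach all systems in dimension at most five, we need one more case, in which the rank is arbitrary.

\begin{proposition}\label{p:codim}
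Assume {\bf (A)} and let $\mathcal K$ be a nonempty closed set. If $\dim\Delta^2\ge n-1$ on an open set $U\subset\Omega$, then $\Sigma\cap U$ has empty interior.
\end{proposition}

\begin{proof}
Otherwise we may assume that $\emptyset\ne U\subset\Sigma\cap B$. By \eqref{eq:incl}, $\dim\Delta^2=n-1$ on $U$. After shrinking $U$, we have $\Delta^2=\ker\omega$ for a smooth nonvanishing one-form $\omega$. By (A), $\Delta^2$ is not stable under brackets with all the $f_i$. So there is a field $Y$ among the $f_i,[f_i,f_j]$ such that the functions $a_i=\omega\cdot[f_i,Y]$ do not all vanish identically. Set $Z=\sum_ia_if_i$. Shrinking $U$ again, we have
\begin{equation}\label{eq:ZY}
\omega\cdot[Z,Y]=\sum_ia_i^2\ne0\quad\text{on }U.
\end{equation}
In particular $Z$ is not identically zero, and we may assume that it has no zeros in $U$.

Let $(x,p)\in\Gamma$ with $x\in U$. Since $x\in\Sigma$, Proposition \ref{p:goh} gives an optimal trajectory $y$ from $x$ and a nonzero adjoint arc $q$ orthogonal to $\Delta^2$. In particular, $q(0)$ is a nonzero multiple of $\omega(x)$. By Lemma \ref{l:normal}, the control of $y$ is smooth and $u_i(0)=-h_i(x,p)$. Differentiating the identity $q(t)\cdot Y(y(t))=0$ at $t=0$, we obtain $\sum_ia_i(x)h_i(x,p)=0$. Thus
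$$
p\cdot Z(x)=0\qquad\forall(x,p)\in\Gamma\cap(U\times\R^n).
$$

Choose local coordinates, ranging over a box, in which $Z=\partial_1$. Proximal subgradients transform as covectors, so \eqref{eq:mvi} shows that $T$ does not depend on $x_1$. Hence the set of limit directions of unbounded sequences of subgradients at a point $x$ does not depend on $x_1$ either. This set is nonempty by Remark \ref{r:mvi}, and it is contained in the line $\R\omega(x)$ by Proposition \ref{p:goh}. Therefore, once $\omega$ is normalized to have length one in these coordinates, $\partial_1\omega=0$. But then
$$
\omega\cdot[Z,Y]=\omega\cdot\partial_1Y=\partial_1(\omega\cdot Y)=0,
$$
which contradicts \eqref{eq:ZY}.
\end{proof}

\begin{theorem}\label{t:five}
Let $2\le n\le5$, assume {\bf (A)}, and let $\mathcal K\subset\R^n$ be a nonempty closed set. Then, for any number $m$ of vector fields, $\mathcal T_{\mathcal K}$ is locally Lipschitz continuous on an open dense subset of $\R^n\setminus\mathcal K$.
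\end{theorem}

\begin{proof}
Suppose that $\Sigma$ contains a nonempty open set $U$. We may assume that $\dim\Delta$ and $\dim\Delta^2$ are constant on $U$. By Theorem \ref{t:main}, $\dim\Delta\ge3$. By Proposition \ref{p:codim}, $\dim\Delta^2\le n-2\le3$. So $\Delta=\Delta^2$ is a proper involutive distribution on $U$, which contradicts (A).
\end{proof}

\end{document}
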